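# A Sharp Smoothness Threshold for Screening Weak Signals in Small Strata under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening among dependent predictors requires conditioning, and conditioning on categorical variables cuts the sample into strata too small for estimating mutual information. We determine when model-free screening survives this. Observations are i.i.d. within each stratum, and each stratum has its own regression function and its own arbitrary predictor distribution. The strata share an active set of bounded size, with at most $m\ge1$ continuous predictors, in which the regression functions are Hölder of order $\beta$. If $\beta>2m$, a fixed number of observations per stratum is enough. An exhaustive search then has the sure screening property at conditional mutual information $n^{-\tau}$, for some small $\tau>0$, with $\log p$ a power of $n$. If $\beta\le2m$ and the strata have size $n^{o(1)}$, then for every $\tau>0$ no procedure asymptotically beats random guessing in the worst case. If $\beta<2m$, $m\ge2$ and the stratum sizes are bounded, this failure occurs even at a small constant signal.

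## 1. Introduction

Fan and Lv [1] introduced sure independence screening for linear models, and model-free versions followed [2–4]. Zhou, Wang and Huang [5] proposed MI-SIS, which ranks continuous and categorical predictors by estimated mutual information and aims at signals of order $n^{-\tau}$. They left dependence among the predictors as an open problem. They also reported that an iterative version of their method did badly, and attributed this to nonparametric estimation from small samples.

We ask whether such a failure belongs to the estimator or to the problem. An iterative method conditions on the predictors already chosen. The categorical ones divide the data into strata, and about $\log_2 n$ binary predictors can leave only a few observations in each. Data grouped by family, subject or centre have the same form. In a model-free analysis every stratum has its own regression function, and none of these functions can be estimated. This is a nonparametric form of the Neyman–Scott problem [6].

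Earlier work covers the neighbouring cases. For a single population, Barut et al. [7] studied conditional screening in generalized linear models, Comminges and Dalalyan [8] gave tight conditions for nonparametric variable selection, and Azadkia and Chatterjee [9] gave a model-free forward method. Conditional independence given a continuous variable cannot be tested without assumptions [10], but can be tested at polynomial rates under smoothness [11].

For small strata, functional differencing [12] removes stratum effects when the outcome model is parametric. Hoderlein and White [13] identify certain nonparametric effects under regularity conditions on the covariate distribution. The closest work is that of Canonne et al. [14]. They showed that when all variables are categorical, strata with four observations can be pooled to test conditional independence with no model. Beretta et al. [15] found the sample complexity of feature selection for noiseless Boolean functions. These last two results rely on exact ties, which continuous predictors need not produce.

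We know of no earlier result for small strata with continuous predictors of arbitrary distribution. We show that this problem has a sharp threshold at $\beta=2m$ (Table 1). With one continuous active predictor, two bounded derivatives do not permit screening at any polynomial rate, while any higher smoothness does.

**Table 1:** Worst-case sure screening under conditions (C1)–(C3) below. The constants $N_0$ and $A$ depend only on $m$ and $\beta$, and $N$ is any fixed integer.

| Smoothness | Stratum sizes | Signal | Sure screening |
|---|---|---|---|
| $\beta>2m$ | at least $N_0$ | $n^{-\tau}$, $\tau<1/A$ | possible if $\log p=o(n^{1-A\tau})$ |
| $\beta\le2m$ | $n^{o(1)}$ | $n^{-\tau}$, any $\tau>0$ | impossible |
| $\beta\le2m$ | at most $N$ | $c_N(\log n)^{1-N}$ | impossible |
| $\beta<2m$, $m\ge2$ | at most $N$ | a constant $c_N>0$ | impossible |

The positive result replaces the usual differences of neighbouring responses by multilinear polynomials of high degree. We find these by a dimension count borrowed from Roth's theorem [16], and we multiply independent copies of a statistic, a standard device that is also behind [14]. The negative result uses moment matching [17], which Aronow and Lopatto [18] recently applied to variance estimation under rough designs. Its main ingredient is a new interpolation inequality, Lemma A.3, whose proof uses the classical action of $\mathfrak{sl}_2$ on the Boolean lattice [19].

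Section 2 gives the procedure and the theorems, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Conditional Screening in Small Strata

### 2.1. Conditional Mutual Information

There are $K$ independent strata. Stratum $u$ consists of $n_u$ i.i.d. observations of $(X,Y)$ from an unknown law $P_u$, and $n=\sum_u n_u$. The response takes $R$ values; Example 2 treats a continuous response. Each coordinate of $X=(X_1,\dots,X_p)$ is of known type. It is either categorical with at most $q$ levels, or continuous, by which we mean only that it takes values in $[0,1]$.

Let $U$ equal $u$ with probability $n_u/n$, and let $(X,Y)\sim P_u$ given $U=u$. The signal of predictor $k$, and the information lost by keeping only a set $S$, are
$$w_k=\mathrm{MI}(X_k;Y\mid U,X_{-k}),\qquad L(S)=\mathrm{MI}(X;Y\mid U,X_S).\tag{1}$$
By the chain rule, $w_k\le L(S)$ whenever $k\notin S$.

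Distances are taken in the maximum norm. The Hölder norm $\|f\|_\beta$ is the largest of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. Fix $m\ge1$, $s\ge0$, $\beta>0$ and $M\ge1$. A *candidate* is a set of at most $m$ continuous and at most $s$ categorical predictors. We use three conditions.

**(C1)** There is a candidate $D$ such that $\mu_{ur}(x)=P_u(Y=r\mid X=x)$ depends only on $x_D$, for all $u$ and $r$.

**(C2)** For each value of its categorical arguments, $\mu_{ur}$ is a $[0,1]$-valued function on the unit cube with $\|\mu_{ur}\|_\beta\le M$.

**(C3)** $\min_{k\in D}w_k\ge\varepsilon$.

Nothing is assumed about the law of $X$ in any stratum, and no marginal signal is required.

### 2.2. A Screening Procedure

Identify a multilinear polynomial $F(y)=\sum_{I\subseteq\{1,\dots,j\}}F_I\prod_{i\in I}y_i$ with its coefficient vector, and let $\|F\|$ be the Euclidean norm. Call a pair $(j,\sigma)$ *admissible* if
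$$2\sigma>m(2j-1)\tag{2}$$
and for every $x=(x_1,\dots,x_j)\in([0,1]^m)^j$ there is a multilinear $F_x$, measurable in $x$, such that $\|F_x\|=1$ and
$$|F_x(f(x_1),\dots,f(x_j))|\le C\,\mathrm{diam}(x)^\sigma\quad\text{whenever }\|f\|_\beta\le M.\tag{3}$$
Here $C$ does not depend on $x$ or $f$. Lemma A.2 gives an admissible pair when $\beta>2m$.

Fix such a pair, and widths $h$ and $\eta$ with integer reciprocals. For candidates $S,T$ and a class $r$, proceed as follows.

1. Sort the observations into *boxes* according to the stratum, the categorical coordinates of $X_S$, and the grid cube of side $h$ containing the continuous coordinates of $X_S$.
2. Within each box, form consecutive *blocks* of $2j$ observations in index order, and discard the remainder. Split each block into two halves.
3. Give each observation a *tag*, consisting of the categorical coordinates of $X_T$ and the grid cube of side $\eta$ containing its continuous coordinates.
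4. For a half-block, let $x$ list the continuous parts of $X_S$, padded with zeros if necessary. Let $y$ list the indicators $\mathbf 1\{Y=r\}$, and let $t$ list the tags.

With primes marking the second half of a block, put
$$Z_r(S,T)=\frac1n\sum_{\text{blocks}}F_x(y)\,F_{x'}(y')\,\langle F_x,F_{x'}\rangle\,\mathbf 1\{t=t'\},\tag{4}$$
$$\widehat D\in\arg\min_S\ \max_{T,r}Z_r(S,T).\tag{5}$$
The selected set has at most $s+m$ elements.

The reason for (2) is as follows. In a stratum with diffuse predictors, $2j$ observations share a box with probability of order $h^{m(2j-1)}$, and all the signal may lie in such strata. In a stratum with clustered predictors they may always share a box, and each block can carry a bias of order $h^{2\sigma}$. Condition (2) makes the rare informative blocks outweigh the frequent biased ones.

**Theorem 1 (Sure Screening Property).** *Let $\beta>2m$. There are $N_0$ and $A$, depending only on $m$ and $\beta$, and $c>0$, depending also on $s,q,M$, with the following property. Suppose that (C1) and (C2) hold, that every $n_u\ge N_0$, and that $0<\varepsilon\le1$. Then, with $\eta$ and $h$ chosen as in (A.8) and (A.9),*
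$$P\{L(\widehat D)\ge\varepsilon\}\le 8R(p+1)^{s+m}\exp\{-cn(\varepsilon/R)^A\}.\tag{6}$$
*If (C3) also holds, the same bound applies to $P(D\not\subseteq\widehat D)$.*

The stratum size $N_0$ does not depend on $\varepsilon$, $n$ or $p$. For fixed $R$ and $\varepsilon$, the theorem allows $\log p=o(n)$. For $\varepsilon=n^{-\tau}$ with $\tau<1/A$, it allows $\log p=o(n^{1-A\tau})$.

### 2.3. Sharpness of the Threshold

**Theorem 2 (Impossibility).** *Let the response be binary, let all $p\ge m+1$ predictors be continuous, and let $n\to\infty$. Suppose that one of the following holds, where $N$ is any fixed integer and $c_N>0$ is a small enough constant depending on $N,m,\beta$.*

*(a) $\beta<2m$, $m\ge2$, $\max_u n_u\le N$, and $\varepsilon=c_N$.*

*(b) $\beta\le2m$, $\max_u n_u\le N$, and $\varepsilon=c_N(\log n)^{1-N}$.*

*(c) $\max_u n_u=n^{o(1)}$, and $\varepsilon=n^{-\tau}$ with $\max\{0,\beta/(2m)-1\}<\tau<1$.*

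*Then every procedure, randomized or not, that retains at most $d$ predictors satisfies*
$$\inf P(D\subseteq\widehat D)\le\frac d{p-m+1}+o(1).\tag{7}$$
*The infimum is over all $(P_u)$ satisfying (C1)–(C3). Both $p$ and $d$ may depend on $n$.*

The first term in (7) is the success probability of a random guess at the last active predictor when the other $m-1$ are known. Part (c) also shows that the best attainable $\tau$ tends to zero as $\beta$ decreases to $2m$.

**Corollary 1.** *Consider a binary response, continuous predictors, and strata of a common fixed size $N$, with $n,p\to\infty$ and $\log p\le\sqrt n$. The following are equivalent.*

*(i) For some $N$ and some $\tau>0$, a procedure retaining at most $p/2$ predictors has $P(D\subseteq\widehat D)\to1$ uniformly under (C1)–(C3) with $\varepsilon=n^{-\tau}$.*

*(ii) $\beta>2m$.*

This follows from Theorem 1 with $\tau<1/(2A)$ and from Theorem 2(b).

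## 3. Examples

**Example 1 (one continuous active predictor).** Let $m=1$. No linear $F_x$ can be admissible, whatever $\beta$ is. At $j$ equally spaced points in an interval of length $h$, polynomial interpolation makes any normalized linear contrast at least of order $h^{j-1}$, whereas (2) requires $\sigma>j-1/2$.

A quadratic works when $\beta\ge3$. Take $j=4$ and
$$F_x(y)=a(y_1-y_2)(y_3-y_4)+b(y_1-y_3)(y_2-y_4),$$
with $a,b$ chosen so that $F_x(x)=0$ and $\|F_x\|=1$. Let $h=\mathrm{diam}(x)$ and $z_i=x_i-x_1$. With $z^2$ taken coordinatewise, expansion gives
$$F_x(c_0+c_1z+c_2z^2)=\Big(c_1^2+c_1c_2\sum_i z_i\Big)F_x(z)+c_2^2F_x(z^2)=O(h^4).$$
A Taylor remainder of order $h^3$ adds $O(h\cdot h^3)$. So $(4,4)$ is admissible, and eight observations per stratum suffice. The statistic uses the fact that smooth maps nearly preserve cross-ratios.

**Example 2 ($Y$ is continuous).** Let $Y\in[0,1]$ have a conditional density that depends on $x$ only through $x_D$. Suppose that it has $\beta$-Hölder norm at most $M$ in the continuous predictors and is $M$-Lipschitz in $y$. Divide $[0,1]$ into $R=\lceil16M/\varepsilon^2\rceil$ equal intervals. The class probabilities satisfy (C2). By (A.7), the division changes each $L(S)$ by at most $2(M/R)^{1/2}\le\varepsilon/2$. Theorem 1, applied with $\varepsilon/2$, again gives sure screening at a polynomial rate.

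**Example 3 (random strata).** Let $(U,X,Y)$ be sampled i.i.d., as in [5], with $U$ uniform on $K=n$ levels and $R$ fixed. Write $I_{uk}$ for the signal of predictor $k$ in stratum $u$, and suppose that $K^{-1}\sum_u I_{uk}\ge n^{-\tau}$ for $k\in D$, where $\tau<1/2$.

The sum $\sum_u n_u\mathbf 1\{n_u\ge N_0\}I_{uk}$ has mean at least $cn^{1-\tau}$ and bounded differences. By Lemma A.1 it exceeds half its mean with probability tending to one. Likewise, a fixed fraction of the observations lie in strata of size at least $N_0$. So Theorem 1 applies to those strata, conditionally on the labels.

In the other direction, $\max_u n_u\le\log n$ with probability tending to one, and the prior used for Theorem 2(c) does not depend on the stratum sizes. That proof applies with weights $1/K$ in place of $n_u/n$. The threshold is therefore again $\beta=2m$.

## 4. Discussion

Above $\beta=2m$, weak signals can be screened although no stratum is large enough for estimation. At or below it, no better estimator of mutual information, and no other method, can give that guarantee uniformly over designs.

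The procedure establishes what is possible and is not offered as a practical algorithm. It compares all pairs of candidates, and $N_0$ and $A$ are large and have not been optimized. The hard instances in Theorem 2 include strata in which the predictors take few values. We make no claim of a threshold when the predictor densities are uniformly bounded.

Three questions remain open. We have not found the best exponent $\tau$ for $\beta>2m$. We have not decided whether every constant signal can be screened when $\beta=2m$, or when $m=1$ and $\beta<2$. Finally, we have assumed that the strata are given, and the problem changes if the variables that define them must also be found.

## Appendix

## A. Proofs of the Theoretical Results

We need three lemmas. The first is the bounded differences inequality [20, Theorem 6.2].

**Lemma A.1.** *If a function $g$ of at most $n$ independent variables changes by at most $B$ when any one variable is changed, then $P(|g-Eg|\ge t)\le2\exp\{-2t^2/(nB^2)\}$.*

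**Lemma A.2.** *If $\beta>2m$, there is an admissible pair depending only on $m$ and $\beta$.*

*Proof.* Fix $\vartheta\in(m/\beta,1/2)$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree less than $\beta$, and let $d_0=\dim\mathcal P$. Write $\partial_I=\prod_{i\in I}\partial/\partial y_i$. We require
$$\partial_IF(g(x_1),\dots,g(x_j))=0\quad\text{for all }g\in\mathcal P\text{ and all }|I|<\vartheta j.$$
For each $I$, the left side is a polynomial of degree at most $j$ in the $d_0$ coefficients of $g$. Its vanishing imposes at most $(j+1)^{d_0}$ linear equations on $F$. By Lemma A.1, the number of sets $I$ is at most $2^{j+1}\exp\{-2j(1/2-\vartheta)^2\}$.

For large $j$ there are thus fewer than $2^j$ equations in $2^j$ unknowns. Gaussian elimination gives a solution $F_x$ of norm one, measurable in $x$.

Let $h=\mathrm{diam}(x)$, and let $g$ be the Taylor polynomial of $f$ at $x_1$. Then $f(x_i)=g(x_i)+e_i$ with $|e_i|\le Ch^\beta$, and
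$$F_x\big((f(x_i))_i\big)=\sum_{|I|\ge\vartheta j}\partial_IF_x\big((g(x_i))_i\big)\prod_{i\in I}e_i=O(h^{\beta\vartheta j}).$$
So (3) holds with $\sigma=\beta\vartheta j>mj$, which implies (2). □

The third lemma limits how small such polynomials can be. For distinct points $v=(v_1,\dots,v_N)$ in $\mathbb R^m$, let $\omega(v)$ be the product of the edge lengths of a minimum spanning tree, with $\omega=1$ if $N=1$. This is also the least such product over all spanning trees.

**Lemma A.3.** *Fix $m$, $N$, $\alpha\ge2$ and $\rho_0>0$. Let $v_1,\dots,v_N\in\mathbb R^m$ be distinct with diameter at most one, and let $|a_I|\le1$ for $I\subseteq\{1,\dots,N\}$. There is a finitely supported signed measure $\nu$ on $\{f:\mathbb R^m\to\mathbb R,\ \|f\|_\alpha\le\rho_0\}$ such that*
$$\int\prod_{i\in I}f(v_i)\,\nu(df)=a_I\ \text{ for all }I,\qquad\|\nu\|\le C\,\omega(v)^{-\alpha/2}.\tag{A.1}$$
*Here $\|\nu\|$ is the total mass of $|\nu|$, and $C$ does not depend on $v$ or $a$. The measure can be chosen measurably in $(v,a)$.*

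*Proof. Step 1: an algebraic form.* Let $\mathcal A=\mathbb R[z_1,\dots,z_N]/(z_1^2,\dots,z_N^2)$, with the monomials $z^I$ orthonormal. Let $\mathcal A_Q$ be the subalgebra generated by the $z_i$ with $i\in Q$. Put $\ell_f=\sum_if(v_i)z_i$, so that $\exp\ell_f=\sum_Iz^I\prod_{i\in I}f(v_i)$.

For $a$ homogeneous of degree $k$, let $[a]$ be the infimum of $\sum_t|c_t|$ over the finite representations
$$a=\sum_tc_t\,\ell_{f_{t1}}\cdots\ell_{f_{tk}},\qquad\|f_{ti}\|_\alpha\le1.$$
This is a norm in each degree, and $[aa']\le[a][a']$. We shall prove
$$[a]\le C\,\omega(v)^{-\alpha/2}\|a\|.\tag{A.2}$$

This implies (A.1). The product $\ell_{f_1}\cdots\ell_{f_k}$ is the coefficient of $t_1\cdots t_k$ in the polynomial $t\mapsto\exp\ell_{t_1f_1+\dots+t_kf_k}$, which has degree at most $N$. It is therefore a fixed linear combination of values of that polynomial at points with $\sum_i|t_i|\le\rho_0$.

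For measurability, take measures representing the $2^N$ monomials at one configuration. At nearby configurations their moment matrix is close to the identity, so they can be recombined continuously, at the cost of a constant factor. Countably many such neighbourhoods cover all configurations.

Let $E_Q$ be multiplication by $\sum_{i\in Q}z_i$, and let $E_Q^*$ be its adjoint. The commutator $H_Q=[E_Q,E_Q^*]$ multiplies $z^I$ by $2|I\cap Q|-|Q|$. We have $[H_Q,E_Q]=2E_Q$ and $[H_Q,E_Q^*]=-2E_Q^*$, and operators belonging to disjoint sets commute.

Write $E$ for the operator of the full index set, which is multiplication by $\ell_1$. In degree $k>N/2$, the operator $EE^*=E^*E+2k-N$ is invertible, so $E$ maps degree $k-1$ onto degree $k$. It therefore suffices to prove (A.2) for $k\le N/2$. We use induction on $N$. The case $N=1$ is immediate.

*Step 2: clusters.* Suppose that (A.2) fails for $N$ points in some degree $k\le N/2$. By duality, there is a sequence of configurations $v$ and unit vectors $\Phi$ of degree $k$ such that
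$$\langle\Phi,a\rangle\to0\quad\text{for every sequence }a\text{ with }[a]=O(\omega(v)^{-\alpha/2}).\tag{A.3}$$
Pass to a subsequence on which $\Phi\to\Phi_0$, the ordering of the pairwise distances is constant, and all their ratios converge in $[0,\infty]$. Constants below may depend on this subsequence.

Define a tree of *clusters* whose root is the full index set. If a cluster $P$ has at least two points and diameter $r_P$, its children are the classes of the relation $|v_i-v_{i'}|=o(r_P)$. There are $t_P\ge2$ children, and each is at distance at least $cr_P$ from all other points. Write $\omega(P)$ for the value of $\omega$ on the points of $P$. Kruskal's algorithm gives
$$\omega(P)\asymp r_P^{\,t_P-1}\prod_{Q\text{ child of }P}\omega(Q).\tag{A.4}$$

Let $Q$ be a child of $P$, and fix $a\in\mathcal A_Q$ of degree $l$. Apply the induction hypothesis to the dilated points $v_i/r_P$, $i\in Q$, whose value of $\omega$ is $\omega(Q)/r_P^{|Q|-1}$.

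Let $\chi$ be a cutoff of bounded norm that equals one at these points and zero at the other dilated points. Replace each function $f$ in the representation by $r_P^\alpha(\chi f)(\cdot/r_P)$. This function has bounded $\alpha$-norm and vanishes at the points outside $Q$. Each of the $l$ factors costs $r_P^{-\alpha}$, so
$$[a]\le C\,\omega(Q)^{-\alpha/2}\,r_P^{\alpha(|Q|-1-2l)/2}.\tag{A.5}$$
Factor each monomial over the children of $P$ and use (A.4). For fixed $a\in\mathcal A_P$ of degree $l$, this gives
$$[a]\le C\,\omega(P)^{-\alpha/2}\,r_P^{\alpha(|P|-1-2l)/2}.\tag{A.6}$$
If $2k\le N-1$, then (A.6) at the root contradicts (A.3) with $a=\Phi_0$. Hence $N=2k$.

*Step 3: the structure of $\Phi_0$.* Call a cluster $Q$ *balanced* if $E_Q\Phi_0=E_Q^*\Phi_0=0$.

By (A.6) and (A.3), $\Phi_0$ is orthogonal to $Ea$ for every $a$ of degree $k-1$. So $E^*\Phi_0=0$. In degree $N/2$ we have $EE^*=E^*E$, so $E\Phi_0=0$ as well. Thus the root is balanced. A singleton is never balanced, because $H_{\{i\}}$ is invertible.

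Start from the root, and replace a cluster by its children whenever all of them are balanced. This ends in a partition $P_1,\dots,P_e$ into balanced clusters, each of which has an unbalanced child. Let $\mathcal S_i$ be the common kernel of $E_{P_i}$ and $E_{P_i}^*$ in $\mathcal A_{P_i}$. Its elements are killed by $H_{P_i}$, so they have degree $|P_i|/2$. Moreover,
$$\Phi_0\in\mathcal S_1\otimes\dots\otimes\mathcal S_e.$$

Let $P=P_1$ have the largest diameter $\rho$ among the $P_i$, and fix $i_0\in P$. Along a further subsequence, $(v_i-v_{i_0})/\rho$ converges for each $i\in P$. The limits agree within a child of $P$ and differ between children. Choose a fixed vector $\xi$ whose inner products $\lambda_Q$ with these limits are distinct for distinct children $Q$. Put $\Lambda=\sum_Q\lambda_QE_Q$.

We claim that $\Lambda^*\Phi_0\ne0$. The operators that kill $\Phi_0$ form a Lie algebra containing $E_P$ and $E_P^*$. If it contained $\Lambda^*$, it would contain $[E_P,\Lambda^*]=\sum_Q\lambda_QH_Q$. Repeated commutators would then give $\sum_Q\lambda_Q^lE_Q$ and $\sum_Q\lambda_Q^lE_Q^*$ for all $l\ge0$. Inverting a Vandermonde matrix would show that every child of $P$ is balanced, which is false.

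Consequently, there are fixed $a\in\mathcal A_P$ of degree $|P|/2-1$ and $b=b_2\cdots b_e$, with $b_i\in\mathcal S_i$, such that $\langle\Phi_0,\Lambda(ab)\rangle\ne0$.

*Step 4: the contradiction.* Let $g$ have bounded $\alpha$-norm and equal $\xi\cdot(x-v_{i_0})$ within distance one of $v_{i_0}$. Put $y=\rho^{-1}\ell_g\,ab$, which has degree $k$.

For $i\ge2$ we have $E_{P_i}b_i=0$, so a constant can be subtracted from $g$ on $P_i$ without changing $y$. The oscillation of $g$ on $P_i$ is $O(\rho)$. Therefore
$$y=\Lambda(ab)+ay'+o(1),$$
where $y'$ is bounded and involves no variable of $P$. The term $ay'$ has degree $|P|/2-1$ in the variables of $P$, so it is orthogonal to $\Phi_0$. Hence $\langle\Phi,y\rangle$ has a nonzero limit.

It remains to bound $[y]$. The complement of $P$ is partitioned by the clusters $Q$ that do not contain $P$ and whose parent $Q^+$ is a proper ancestor of $P$. Each such $Q$ is a union of some $P_i$, so $b$ factors into elements of $\mathcal A_Q$ of degree $|Q|/2$. By (A.5) and (A.6),
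$$[b]\le C\prod_Q\big(\omega(Q)\,r_{Q^+}\big)^{-\alpha/2},\qquad[a]\le C\,\omega(P)^{-\alpha/2}\rho^{\alpha/2}.$$
By (A.4), $\omega(v)\asymp\omega(P)\prod_Q\omega(Q)r_{Q^+}$. Thus
$$[y]\le C\rho^{\alpha/2-1}\omega(v)^{-\alpha/2}.$$
Since $\alpha\ge2$ and $\rho\le1$, this contradicts (A.3). □

**Proof of Theorem 1.** Take an admissible pair, and put $N_0=2j$ and $\delta=(\varepsilon/R)^4$.

*Step 1: from information to variance.* Since $\int_0^1(1+\log t)^2dt=1$, the Cauchy–Schwarz inequality gives
$$|a\log a-b\log b|\le|a-b|^{1/2},\qquad a,b\in[0,1].$$
We also record a version for Example 2. If $\bar f$ is the average of a density $f$ on $[0,1]$ over the cells of a partition, then
$$0\le\int(f\log f-\bar f\log\bar f)\le\int\frac{(f-\bar f)^2}{\bar f}\le2\|f-\bar f\|_\infty.\tag{A.7}$$
The last step uses $\int_Q|f-\bar f|\le2\int_Q\bar f$ on each cell $Q$.

Let $\mu_r=\mu_{Ur}(X)$ and $\bar\mu_r=E(\mu_r\mid U,X_S)$. The first inequality and Jensen's inequality give
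$$L(S)=\sum_rE(\mu_r\log\mu_r-\bar\mu_r\log\bar\mu_r)\le\sum_r\{E\,\mathrm{Var}(\mu_r\mid U,X_S)\}^{1/4}.$$
So if $L(S)\ge\varepsilon$, some class $r$ has $E\,\mathrm{Var}(\mu_r\mid U,X_S)\ge\delta$.

*Step 2: concentration.* For a half-block let $\phi=F_x(y)\,F_x\otimes e_t$, where the $e_t$ are orthonormal vectors indexed by lists of tags. Each summand in (4) equals $\langle\phi,\phi'\rangle$ and is at most $2^j$ in absolute value.

Given all box memberships, the observations are independent, and those in one box $B$ are identically distributed. Let $N_B$ be the number of observations in $B$, and let $\theta_B$ be the mean of $\phi$ there. Then
$$E\{nZ_r(S,T)\mid\text{memberships}\}=\sum_B\lfloor N_B/(2j)\rfloor\,\|\theta_B\|^2.$$
Every term is nonnegative. Changing one membership changes the sum by at most $2^j$. Apply Lemma A.1 to the blocks given the memberships, and then to the memberships. For every $z>0$,
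$$P\{|Z_r(S,T)-EZ_r(S,T)|\ge z\}\le4e^{-cnz^2}.$$

*Step 3: the active set has a small score.* Given the predictors of a half-block, multilinearity shows that $F_x(y)$ has mean $F_x(\boldsymbol\mu)$, where $\boldsymbol\mu$ lists the $j$ values of $\mu_{ur}$. If $S=D$, then (3) bounds this by $Ch^\sigma$. Hence $EZ_r(D,T)\le C_1h^{2\sigma}$ for all $T$ and $r$.

*Step 4: a set that loses information has a large score.* Let $L(S)\ge\varepsilon$, take $r$ from Step 1, and let $T=D$. For a box $B$ in stratum $u$, let $\pi_B=P_u(B)$, and let $\Delta_B$ be the mean of $\mathrm{Var}(\mu_r\mid U,X_S)$ over $B$.

Condition on the values of $X_S$ in a half-block. Then $F_x$ is fixed and the entries of $\boldsymbol\mu$ are independent. The second moment matrix $\Gamma_i$ of $(1,\boldsymbol\mu_i)$ has trace at most two, and its determinant is the conditional variance of $\boldsymbol\mu_i$. Its least eigenvalue is therefore at least half that variance. The conditional mean of $F_x(\boldsymbol\mu)^2$ is $\langle F_x,(\bigotimes_i\Gamma_i)F_x\rangle$. Averaging over the $j$ independent values of $X_S$ gives
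$$EF_x(\boldsymbol\mu)^2\ge(\Delta_B/2)^j.$$

For each tag, let $g$ be the value of $\mu_{ur}$ at a fixed point with that tag. Since $\mu_{ur}$ is Lipschitz, $|\boldsymbol\mu_i-g(t_i)|\le C\eta$. The vector
$$\psi=\sum_t\Big(\prod_{i\in I}g(t_i)\Big)_I\otimes e_t$$
satisfies $\|\psi\|^2\le(2q^s\eta^{-m})^j$, and
$$\langle\theta_B,\psi\rangle=E\{F_x(\boldsymbol\mu)F_x(g(t_1),\dots,g(t_j))\}\ge(\Delta_B/2)^j-C\eta.$$
Choose
$$\eta=1/\lceil C_2\delta^{-j}\rceil\tag{A.8}$$
with $C_2$ large. Then $\|\theta_B\|^2\ge c\delta^{2j+mj^2}$ whenever $\Delta_B\ge\delta/2$.

Give box $B$ the weight $n_u\pi_B/n$. The weights sum to one. Boxes with $\Delta_B\ge\delta/2$ have total weight at least $\delta/2$, and boxes with $\pi_B<\delta h^m/(4q^s)$ have total weight at most $\delta/4$.

Divide stratum $u$ into fixed groups of $2j$ observations and count the groups that fall entirely in $B$. This shows that
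$$E\lfloor N_B/(2j)\rfloor\ge\lfloor n_u/(2j)\rfloor\pi_B^{2j}\ge n_u\pi_B^{2j}/(4j).$$
Combining these bounds, with $\gamma=4j+mj^2$, gives
$$EZ_r(S,D)\ge c_1\delta^\gamma h^{m(2j-1)}.$$

*Step 5: conclusion.* Let $\kappa=2\sigma-m(2j-1)>0$, and choose
$$h=1/\lceil C_3\delta^{-\gamma/\kappa}\rceil.\tag{A.9}$$
Put $z=c_1\delta^\gamma h^{m(2j-1)}/3$. For large $C_3$ we have $C_1h^{2\sigma}\le z$, and also $z\ge c\delta^{2\gamma\sigma/\kappa}$.

Steps 3 and 4 involve at most $2R(p+1)^{s+m}$ statistics. Suppose that each differs from its mean by less than $z$. Then $D$ has score below $2z$ in (5), while every $S$ with $L(S)\ge\varepsilon$ has score above $2z$. Step 2 and a union bound give (6) with $A=16\gamma\sigma/\kappa$. The last claim follows from $w_k\le L(\widehat D)$ for $k\notin\widehat D$. □

**Proof of Theorem 2.** Put $\alpha=\max(\beta,2)$, and fix an integer $N$ and a number $\zeta>0$. For each $J\in\{m,\dots,p\}$ we construct a prior on stratum laws with active set $D_J=\{1,\dots,m-1,J\}$. Under these priors, $N$ observations from a stratum will have almost the same law for all $J$. Code $Y$ as $\pm1$.

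*Step 1: the stratum laws.* Let $\mathcal V=[0,1/6]^m$. For $v\in\mathcal V$ and signs $b=(b^m,\dots,b^p)$, define a point $x(v,b)$ by
$$x_k=v^k\quad(k<m),\qquad x_k=v^m+(1+b^k)/4\quad(k\ge m),$$
where superscripts denote coordinates. Both $v$ and $b^J$ are determined by $x_{D_J}$.

Fix $\rho_0$ small, and let $\|f_\pm\|_\alpha\le\rho_0$. Smooth cutoffs in $x_J$ give a function of $x_{D_J}$ that equals $f_{b^J}(v)$ at $x(v,b)$, vanishes at $(1,\dots,1)$, and has $\beta$-norm at most one. Used as $E(Y\mid X)$, it satisfies (C1) and (C2). We use three kinds of law.

- Under $P_0$, the point $V$ is uniform on $\mathcal V$, the signs $B$ are independent and fair, $X=x(V,B)$, and $Y$ is an independent fair sign.
- Under $P_J^*$, the predictors have the same law, and $E(Y\mid X)=B^J\psi(V)$. Here $\psi(v)=c_0\prod_{k<m}\cos(6\pi v^k)$, with $c_0>0$ so small that $\|\psi\|_\alpha\le\rho_0$.
- An *atomic* law is specified by points $v=(v_1,\dots,v_N)$, sign vectors $b=(b_1,\dots,b_N)$, a probability vector $a$, and $f$ with $\|f\|_\alpha\le\rho_0$. It gives $X=x(v_i,b_i)$ with probability $a_i$, and then $E(Y\mid X)=f(v_i)$.

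Atomic laws satisfy (C1) and (C2) for every $J$. Under $P_J^*$, the response is a fair sign given $X_{-k}$, for each $k\in D_J$. Each such $k$ therefore has conditional mutual information at least $E\psi(V)^2/2=:c_*>0$.

*Step 2: matching the laws of $N$ observations.* The monomials of degree $N$ in $a$ are linearly independent on the simplex. So there is a finitely supported signed measure $\lambda$ on the simplex that integrates $a_1\cdots a_N$ to $1/N!$ and every other monomial of degree $N$ to zero. Integrating the $N$-fold product of an atomic law against $\lambda$ gives the law of one draw from each atom, in random order.

For $v\in\mathcal V^N$ with distinct entries and $e\in\{\pm1\}^N$, let $\nu_{v,e}$ be the measure of Lemma A.3 with moments $\prod_{i\in I}e_i\psi(v_i)$ for $I\ne\em1$, where $\em1$ denotes the empty set, and with total mass zero. Then, for $y\in\{\pm1\}^N$,
$$\int\prod_i\frac{1+y_if(v_i)}2\,\nu_{v,e}(df)=\prod_i\frac{1+y_ie_i\psi(v_i)}2-2^{-N}.\tag{A.10}$$

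Let $\Omega=\{v:\omega(v)^m\ge n^{-1-\zeta}\}$, a set invariant under permutations. Write $dv$ and $db$ for uniform probability measures, and let $b^J=(b_1^J,\dots,b_N^J)$. On the parameters of atomic laws define
$$\Sigma_J=\mathbf 1_\Omega\,dv\,db\,\lambda(da)\,\nu_{v,b^J}(df),\qquad\bar\Sigma=\mathbf 1_\Omega\,dv\,db\,|\lambda|(da)\sum_e|\nu_{v,e}|(df).$$
The measure $\Sigma_J$ has total mass zero, and $|\Sigma_J|\le\bar\Sigma$. The measure $\bar\Sigma$ does not depend on $J$. By (A.10),
$$\int P^{\otimes N}d\Sigma_J=\mathbf 1_\Omega\big\{(P_J^*)^{\otimes N}-P_0^{\otimes N}\big\}.$$

Put $\pi_*=1/(1+\|\bar\Sigma\|)$. Then
$$\Pi_J=\pi_*(\delta_{P_J^*}+\bar\Sigma-\Sigma_J),\qquad\Pi_0=\pi_*(\delta_{P_0}+\bar\Sigma)$$
are probability measures on stratum laws, and
$$\int P^{\otimes N}d\Pi_J-\int P^{\otimes N}d\Pi_0=\pi_*\mathbf 1_{\Omega^c}\big\{(P_J^*)^{\otimes N}-P_0^{\otimes N}\big\}.\tag{A.11}$$
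The two mixtures are thus within total variation distance $P(\Omega^c)$. The same holds for fewer than $N$ observations, by marginalization.

*Step 3: the size of $\bar\Sigma$.* Let $v_1,\dots,v_N$ be independent and uniform on $\mathcal V$. Bound $\omega^{-t}$ by a sum over spanning trees, and integrate out one leaf at a time. This gives $E\omega^{-t}<\infty$ for $0<t<m$. Markov's inequality, with $t$ close to $m$, then gives $P(\Omega^c)=o(1/n)$.

On $\Omega$, each edge of the minimum tree has length at least $n^{-(1+\zeta)/m}$. The same integration gives $E(\omega^{-m}\mathbf 1_\Omega)\le C(\log n)^{N-1}$. By Lemma A.3, $\|\bar\Sigma\|\le CE(\omega^{-\alpha/2}\mathbf 1_\Omega)$, and hence
$$\|\bar\Sigma\|\le\begin{cases}C,&\alpha<2m,\\C(\log n)^{N-1}\,n^{(1+\zeta)(\alpha/(2m)-1)},&\alpha\ge2m.\end{cases}\tag{A.12}$$

*Step 4: cases (a) and (b).* Take $\zeta=1$, and draw the $P_u$ independently from $\Pi_J$. Let $\mathbb P_J$ be the resulting law of the data, and define $\mathbb P_0$ from $\Pi_0$ in the same way. There are at most $n$ nonempty strata. By (A.11), the total variation distance between $\mathbb P_J$ and $\mathbb P_0$ is $o(1)$, uniformly in $J$ and $p$.

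The weighted fraction $\sum_u(n_u/n)\mathbf 1\{P_u=P_J^*\}$ has mean $\pi_*$. By Chebyshev's inequality, it is below $\pi_*/2$ with probability at most $4\max_un_u/(n\pi_*)=o(1)$. Otherwise
$$\min_{k\in D_J}w_k\ge c_*\pi_*/2.$$
We have $\alpha<2m$ in case (a) and $\alpha\le2m$ in case (b). So (A.12) shows that (C3) holds with prior probability $1-o(1)$.

Since $\sum_J\mathbb P_0(J\in\widehat D)\le d$, some $J$ has $\mathbb P_0(J\in\widehat D)\le d/(p-m+1)$. For this $J$,
$$\mathbb P_J(D_J\subseteq\widehat D)\le d/(p-m+1)+o(1).$$
Restricting the prior to the models that satisfy (C3) proves (7).

*Step 5: case (c).* Choose $\zeta$ so small that
$$\zeta+(1+\zeta)\max\{0,\beta/(2m)-1\}<\tau,$$
and then choose $N>1/\zeta$. Let $P^\circ$ put $X=(1,\dots,1)$ and make $Y$ a fair sign. Replace each $P_u$ by $n^{-\zeta}P_u+(1-n^{-\zeta})P^\circ$.

Conditions (C1) and (C2) still hold, by Step 1. Each $w_k$ is multiplied by $n^{-\zeta}$, because $X_{-k}$ identifies the mixture component.

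The probability that some stratum has more than $N$ observations from the first component is at most $n(n^{-\zeta}\max_un_u)^{N+1}=o(1)$. The component labels are independent of $J$ and of the $P_u$. Conditioning on them and using (A.11) again shows that $\mathbb P_J$ and $\mathbb P_0$ are at distance $o(1)$.

Finally, (A.12) gives $n^{\tau-\zeta}\pi_*\to\infty$. Since $\tau<1$, it also gives $\max_un_u/(n\pi_*)\to0$. The argument of Step 4 now proves (7) with $\varepsilon=n^{-\tau}$. □
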